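# Sparse Principal Component of a Rank-deficient Matrix in Markov Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse principal component of a rank-$D$ covariance plus white noise can be computed in polynomial time for constant $D$. We ask what happens when the noise is correlated from one variable to the next. For $N$ variables and a noise covariance with an irreducible tridiagonal inverse, we give an exact algorithm that examines $N^{O(D\log N)}$ candidate index-sets, at any sparsity. For $D=1$, we give an algorithm that is polynomial in the input length and the condition number of the noise. For every fixed $D\ge2$, and first-order autoregressive noise of any fixed rational correlation $0<|\rho|<1$, we prove that $N^{\Omega(D\log N)}$ candidates are necessary in the worst case. Under the Exponential Time Hypothesis, every exact algorithm needs that much time.

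## I. Introduction

Sparse principal component analysis (PCA) seeks a direction of maximum variance that involves at most $K$ of $N$ variables. The problem is NP-hard [1], so efficient exact algorithms must exploit the structure of the covariance $C$. Asteris, Papailiopoulos and Karystinos [2], [3] solved it in time $O(N^{D+1})$ when $C=\sigma I+VV^T$ and $V$ has $D$ columns. They scan an auxiliary unit vector $c$, record the $K$ largest magnitudes in $Vc$, and show that only $O(N^D)$ index-sets appear.

The term $\sigma I$ represents white noise. When the variables are ordered in time or space, the simplest alternative is the autoregressive covariance
$$\Sigma_\rho=\big(\rho^{|i-j|}\big)_{i,j=1}^N .$$
For $0<|\rho|<1$ it has $N$ distinct eigenvalues. Hence $\Sigma_\rho+VV^T-\sigma I$ has rank at least $N-D-1$ for every $\sigma$, and the bound of [2] is exponential. Does polynomial solvability survive when $\rho\neq0$?

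The method of [2] was later used for approximation in [4]. Several components of a fixed-rank matrix were treated in [5], [6], and statistical recovery beyond white noise was studied in [7]. For the related problem of convex quadratic subset selection, [8] solves the penalized version when the Hessian has a tree pattern, and [9] treats low-rank, tree and inverse-tree Hessians with combinatorial constraints. The Hessian that arises here is $\lambda I-\Sigma_\rho$, which in general has none of these forms. We know of no earlier subexponential exact algorithm for $\Sigma_\rho+VV^T$, even for $D=1$.

**Our Contribution:** For fixed rational $0<|\rho|<1$, the problem remains polynomial when $D=1$. For fixed $D\ge2$, its complexity is $N^{\Theta(D\log N)}$, up to a polynomial in the input length. The lower bound on time assumes the Exponential Time Hypothesis (ETH), while the bounds on the number of candidates are unconditional. Both algorithms extend to any noise with an irreducible tridiagonal inverse, the first with polynomial dependence on the condition number. With a pentadiagonal inverse, the problem is NP-hard already for $D=1$.

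The main step is to use the $K$-th largest magnitude as one more auxiliary variable. Once it is fixed, only $O(N^3)$ patterns can be optimal on an interval of variables, whatever happens outside that interval.

Several ideas are borrowed. The exchange argument in Section III is a form of Aubry's crossing lemma [10], and the subsequent count uses Cassaigne's method of bispecial words [11]. Section IV combines Gusfield's halving argument [12] with level-by-level counting of sign conditions, as in [13]. Section V-C is inspired by the lower bounds for parametric shortest paths in [14]–[16]. Shortest paths with several parameters are bounded in [16] and by Chillara, Gajjar and Raja (see the account in [17]).

## II. Problem Statement

We call $\Sigma\succ0$ a *Markov covariance* if $T=\Sigma^{-1}$ is tridiagonal and every $T_{i,i+1}$ is nonzero. This includes $\Sigma_\rho$ for $0<|\rho|<1$. The input consists of $K\in\{1,\dots,N\}$ and rational matrices $\Sigma$ and $V\in\mathbb Q^{N\times D}$, of total bit length $L$. With $C=\Sigma+VV^T$, the problem is
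$$\max_{\|x\|=1,\ \mathrm{card}(x)\le K}x^TCx=\max_{1\le|S|\le K}\lambda_1(C_S).\tag{1}$$
Here $C_S$ is a principal submatrix and $\lambda_1$ is its largest eigenvalue. A maximizer $S$ is an *optimal index-set*, and a leading eigenvector of $C_S$ is then a sparse principal component.

A *candidate family* is a collection of index-sets of size at most $K$ that contains, for every unit $c\in\mathbb R^D$, an optimal index-set of $\Sigma+(Vc)(Vc)^T$. For white noise, this is the object constructed in [2]. Since $\|V^Tx\|^2=\max_c(x^TVc)^2$, every candidate family contains a solution of (1).

After changing the signs of some variables, we may assume that $t_i=-T_{i,i+1}>0$ for $1\le i<N$. We put $t_0=t_N=0$ and write $P_S$ for the diagonal projector onto $S$. The eigenvalues of $\Sigma$ lie between $s_-=1/\operatorname{tr}T$ and $s_+=\operatorname{tr}\Sigma$. The ratio $\kappa=s_+/s_-$ is at most $N^2$ times the condition number of $\Sigma$. Logarithms are binary.

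By the standard root separation bound [18], distinct values of $\lambda_1(C_S)$ differ by at least $2^{-\mathrm{poly}(L)}$. Bisection therefore reduces (1) to polynomially many *tests*: given a rational $\lambda>0$, find $S$ with $|S|\le K$ and $\lambda_1(C_S)\ge\lambda$, or report that there is none.

## III. Rank-0 and Rank-1 Optimal Solutions

### A. Rank-0: The noise alone

Let $\lambda_0$ be the value of (1) for $V=0$. For $\lambda>0$,
$$\lambda>\lambda_1(\Sigma_S)\iff\lambda T-P_S\succ0.\tag{2}$$
The right side holds exactly when all the pivots
$$\pi_i=\lambda T_{ii}-(P_S)_{ii}-\lambda^2t_{i-1}^2/\pi_{i-1},\qquad\pi_0=1,$$
are positive. Each pivot increases with the preceding positive pivot. To perform a test, we therefore keep the smallest $\pi_i$ for each $i$ and each value of $|S\cap[1,i]|\le K$, and stop if one is nonpositive. Pivots are ratios of minors, so their bit lengths are polynomial. Thus an optimal index-set $S_0$ of $\Sigma$ is found in polynomial time.

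### B. Rank-1: Introducing the threshold variable

Fix $u\in\mathbb R^N$ and $\lambda>\lambda_0$. For $|S|\le K$ and $y\in\mathbb R^N$, define
$$E(S,y)=\sum_{i\in S}(u_i+y_i)^2-\lambda y^TTy .$$
By (2), this is strictly concave in $y$. At its maximum, $q=u+y$ satisfies
$$q=u+\Sigma P_Sq/\lambda,\tag{3}$$
and the value is $\lambda u_S^T(\lambda I-\Sigma_S)^{-1}u_S$. A Schur complement now gives
$$\lambda_1\big((\Sigma+uu^T)_S\big)\ge\lambda\iff\max_yE(S,y)\ge\lambda.\tag{4}$$

For $u\ne0$, call $(S,y)$ *extremal* if it maximizes $E$ and, subject to that, $|S|$ is least. Then $S$ is nonempty and $\mu^*=\min_{i\in S}|q_i|$ is positive. As with white noise, $S$ indexes the largest magnitudes of a vector, although the vector $q$ now depends on $S$.

**Lemma 1.** For an extremal pair, $|q_j|\le\big(1-\frac{s_-}{2\lambda}\big)\mu^*$ for all $j\notin S$.

*Proof.* Choose $i\in S$ with $|q_i|=\mu^*$. Put $S'=(S\setminus\{i\})\cup\{j\}$ and $r=q_je_j-q_ie_i$. Since $y$ is stationary for $E(S,\cdot)$, every $h$ satisfies
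$$0\ge E(S',y+h)-E(S,y)=q_j^2-q_i^2+2r^Th+\|h_{S'}\|^2-\lambda h^TTh.$$
Taking $h=\Sigma r/\lambda$ gives $q_i^2-q_j^2\ge r^T\Sigma r/\lambda\ge s_-q_i^2/\lambda$. Now use $\sqrt{1-x}\le1-x/2$. $\square$

Call a threshold $\mu$ *valid* if $(1-\frac{s_-}{2\lambda})\mu^*<\mu\le\mu^*$. For any $\mu>0$, define the nondecreasing functions
$$\chi_i(x)=\begin{cases}\operatorname{sign}(u_i+x),&|u_i+x|\ge\mu,\\0,&\text{otherwise.}\end{cases}$$
If $\mu$ is valid, the *extremal word* $(\chi_i(y_i))_{i=1}^N$ has support $S$.

We search for this word interval by interval. A *word* on $J=[a,b]$ is an element of $\{-1,0,1\}^J$, and its *weight* is its number of nonzero letters. For a word $w$ of weight at most $K$ and boundary values $y_{a-1}=\alpha$, $y_{b+1}=\beta$, put
$$E_J(w,y)=\sum_{i\in J}\big(w_i^2(u_i+y_i)^2-\lambda T_{ii}y_i^2\big)+2\lambda\sum_{i=a-1}^{b}t_iy_iy_{i+1}.$$
This is strictly concave in $y_J$. Denote its maximizer by $y^w(\alpha,\beta)$ and its maximum by $\Phi_w(\alpha,\beta)$.

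Consider a list of such words on $J$. A *splice* of a listed word $w$ is obtained by overwriting a subinterval with the corresponding letters of another listed word, provided that the weight is unchanged. We say that $w$ *survives* if, for some real $\alpha,\beta$,
$$\chi_i\big(y_i^w(\alpha,\beta)\big)=w_i\ \text{ for all }i\in J,\qquad\Phi_w(\alpha,\beta)\ge\Phi_{\tilde w}(\alpha,\beta)\ \text{ for all splices }\tilde w\text{ of }w.\tag{5}$$

Two words $w,w'$, with difference $\delta=w-w'$, *cross twice* if $J$ has positions $i_1<i_2\le i_3<i_4$ such that:

- $\delta_{i_1}\delta_{i_2}<0$ and $\delta_{i_3}\delta_{i_4}<0$;
- $\delta$ vanishes strictly between $i_1$ and $i_2$, and strictly between $i_3$ and $i_4$;
- $w$ and $w'$ have equal weight on $[i_2,i_3]$.

**Lemma 2.** No two survivors cross twice.

*Proof.* Suppose that $w,w'$ do. Let $y,y'$ be the maximizers witnessing (5), each with its own boundary values, and put $d=y-y'$. Since $\chi_i$ is nondecreasing, $d_i\delta_i>0$ whenever $\delta_i\ne0$.

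Let $i$ be the first position after $i_1$ with $d_{i_1}d_i\le0$, and let $j$ be the last position before $i_4$ with $d_jd_{i_4}\le0$. Then $i\le i_2\le i_3\le j$, and
$$d_{i-1}\ne0,\qquad d_{i-1}d_i\le0,\qquad d_jd_{j+1}\le0.$$
The words have equal weight on $[i,j]$. Exchange both their letters and their values there. This produces splices $\tilde w,\tilde w'$ and vectors $\tilde y,\tilde y'$, and it changes the sum of the two values of $E_J$ by
$$-2\lambda\,(t_{i-1}d_{i-1}d_i+t_jd_jd_{j+1})\ge0.$$
By (5), neither value can increase. Hence $d_i=0$, and $\tilde y$ maximizes $E_J(\tilde w,\cdot)$.

Since $d_{i_2}\neq0$, we have $i<i_2\le j$. Thus $(\tilde w,\tilde y)$ and $(w',y')$ agree at positions $i$ and $i+1$. Both pairs satisfy the stationarity equation
$$w_i^2(u_i+y_i)-\lambda T_{ii}y_i+\lambda t_{i-1}y_{i-1}+\lambda t_iy_{i+1}=0.$$
Subtracting gives $t_{i-1}d_{i-1}=0$, a contradiction. $\square$

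**Lemma 3.** A set of words of length $n$, no two of which cross twice, has at most $8n^3$ members.

*Proof.* Assume that the set is nonempty. Let $p(a,b)$ count its distinct restrictions to $[a,b]$, with $p(a,a-1)=1$. Fix $a<b$. For each restriction $m$ to $[a+1,b-1]$, form a bipartite graph $G_m$ without isolated vertices, whose edges are the pairs $(w_a,w_b)$ that occur with $m$. Then
$$\Delta(a,b):=p(a,b)-p(a,b-1)-p(a+1,b)+p(a+1,b-1)=\sum_m\big(e(G_m)-v(G_m)+1\big),$$
where $e$ and $v$ count edges and vertices. Each summand is at most $4$, and it is nonpositive unless $G_m$ has a cycle.

On such a cycle, take the least left vertex $x$ and its two neighbors $r<r'$. Each of them has another neighbor larger than $x$. Viewed as points in the plane, the edges of $G_m$ therefore occupy all four open quadrants around the *center* $(x+\frac12,r+\frac12)$. There are four possible centers.

Suppose that distinct $m,m'$ have the same weight and the same center. Let $i_2$ and $i_3$ be their first and last differing positions. By choosing extensions of $m$ and $m'$ in opposite quadrants, we can prescribe the signs of $\delta_a$ and $\delta_b$ freely. One choice gives two words that cross twice, with $i_1=a$ and $i_4=b$.

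Hence at most $4n$ of the graphs have a cycle, and $\Delta(a,b)\le16n$. Telescoping gives
$$p(1,n)=1+\sum_a\big(p(a,a)-1\big)+\sum_{a<b}\Delta(a,b)\le1+2n+8n^2(n-1)\le8n^3.\qquad\square$$

### C. Algorithm and Complexity

*Merging procedure:* Fix $(\lambda,u,\mu)$, and start with the three one-letter words at each position. In each of $\lceil\log N\rceil$ rounds, join adjacent intervals in pairs, carrying over an unpaired interval. For each joined interval, list all concatenations of weight at most $K$ and keep only the survivors. By Lemmas 2 and 3, at most $8N^3$ words are kept.

**Lemma 4.** If $\mu$ is valid, the final list contains the extremal word.

*Proof.* We show by induction that its restriction to each interval $J$ is kept. The restriction is listed because those to the two halves were kept. Take $\alpha,\beta$ from the extremal vector $y$, with $y_0=y_{N+1}=0$. The difference $E-E_J$ involves neither the letters nor the values inside $J$, and a splice preserves the total weight. Maximality of $(S,y)$ therefore gives both conditions in (5). $\square$

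**Proposition 1.** For a Markov covariance $\Sigma$ and $D=1$, an optimal index-set can be found in time polynomial in $L$ and $\kappa$. In particular, the time is polynomial for $\Sigma_\rho$ with fixed $\rho$, where $\kappa\le2N^2/(1-\rho^2)$.

*Proof.* Let $u=V\neq0$. We perform a test at $\lambda$. If $\lambda\le\lambda_0$, return $S_0$. Otherwise, by (4), an extremal set passes the test whenever any set does.

For rational $\mu$, condition (5) is a system of polynomially many inequalities of degree at most two in two unknowns. It is decidable in polynomial time [18], so merging takes polynomial time. By Lemma 4, it remains to give a short list of positive thresholds that includes a valid one. Put $R=\lceil16N\kappa\rceil$.

Suppose that $\lambda<4Ns_+$. The interval of valid thresholds is then longer than $\mu^*/R$. By (3), $\mu^*$ is a positive rational of polynomial bit length. Hence one of the numbers $2^e(1+k/R)$ is valid, where $0\le k<R$ and the integer $e$ has polynomially bounded magnitude.

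Suppose that $\lambda\ge4Ns_+$, and compute $\bar q=(I-\Sigma/\lambda)^{-1}u$. From (3),
$$(I-\Sigma/\lambda)(\bar q-q)=\Sigma(I-P_S)q/\lambda.$$
By Lemma 1, every entry of $(I-P_S)q$ has magnitude at most $\mu^*$. Thus $\|\bar q-q\|\le2Ns_+\mu^*/\lambda\le\mu^*/2$. Put $\eta_i=s_-|\bar q_i|/(4\lambda)$. An index $i$ with $|q_i|=\mu^*$ has $\mu^*/2\le|\bar q_i|\le3\mu^*/2$, so
$$\big|\mu^*-|\bar q_i|\big|\le R\eta_i,\qquad0<\eta_i<s_-\mu^*/(2\lambda).$$
Hence one of the numbers $|\bar q_i|+k\eta_i$, with $1\le i\le N$ and integer $|k|\le R$, is valid. $\square$

## IV. The Rank-$D$ Optimal Solution

We now let the auxiliary vector $c$ vary together with $\lambda$ and $\mu$.

**Proposition 2.** For any Markov covariance, any $D\ge1$ and any $K$, a candidate family of size $N^{O(D\log N)}$ can be constructed, and (1) can be solved, in time $N^{O(D\log N)}L^{O(1)}$. The implied constants are absolute, and no bound on $\kappa$ is needed.

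We use the algorithm for block structured signs [18, Ch. 14], in the following form. Take $s$ integer polynomials of degree at most $e\ge2$, with $\tau$-bit coefficients, in the variables $(\theta,\alpha,\beta)\in\mathbb R^k\times\mathbb R^2$. Let $\mathrm{SIGN}(\theta)$ be the set of their sign vectors as $(\alpha,\beta)$ ranges over $\mathbb R^2$. Then there are $(se)^{O(k)}$ distinct sets $\mathrm{SIGN}(\theta)$, and they can be listed in time $(se)^{O(k)}\tau^{O(1)}$.

*Proof.* Put $u=Vc$ and
$$\Theta=\{(\lambda,\mu,c)\in\mathbb R^{D+2}:\ \lambda>\lambda_0,\ \mu>0\}.$$
By (2), membership in $\Theta$ is determined by the signs of $\lambda$, $\mu$ and the leading principal minors of $\lambda T-P_{S_0}$.

A *state* is the collection of lists held by the merging procedure after some round. The initial state does not depend on the parameters. The *successors* of a state are the results of applying one further round to it, as $\theta$ ranges over $\Theta$.

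Fix a state. Its lists have at most $8N^3$ words, so the next round involves $N^{O(1)}$ concatenations and splices. For any such word $w$ on $J$, the determinant of $\lambda T_J-\operatorname{diag}(w_i^2)$ is positive on $\Theta$. By Cramer's rule, multiplying $y^w_i$ or $\Phi_w$ by this determinant gives a polynomial of degree $O(N)$ in $(\theta,\alpha,\beta)$.

Consequently, all conditions (5), together with membership in $\Theta$, are determined by the signs of $N^{O(1)}$ polynomials of degree $O(N)$ and polynomial bit length. The set $\mathrm{SIGN}(\theta)$ determines which words survive, in all intervals at once. A state therefore has $N^{O(D)}$ successors, and they can be listed in time $N^{O(D)}L^{O(1)}$.

Exploring all successors for $\lceil\log N\rceil$ rounds produces $N^{O(D\log N)}$ final lists. We output $S_0$ and the nonempty supports of all their words.

To see that this is a candidate family, fix a unit $c$ and let $\lambda\ge\lambda_0$ be the optimal value for $\Sigma+uu^T$. If $\lambda=\lambda_0$, then $S_0$ is optimal. Otherwise $u\ne0$, and an extremal set is optimal by (4). By Lemma 4, it is output along the branch that uses $\theta=(\lambda,\mu^*,c)$ in every round. Finally, comparing the values $\lambda_1(C_S)$ takes polynomial time per candidate. $\square$

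## V. Optimality of the Exponent

ETH implies that, for some $\eta>0$, 3-colorability of $n$-vertex graphs cannot be decided in time $O(2^{\eta n})$ [19].

**Proposition 3.** Fix $D\ge2$ and a rational $\rho$ with $0<|\rho|<1$, and let $\Sigma=\Sigma_\rho$.

1. For infinitely many $N$, there are $V$ and $K$ for which every candidate family has at least $N^{(D-1)(\log N)/256}$ members.
2. Under ETH, no algorithm always finds an optimal index-set in time $N^{\gamma(D-1)\log N}L^{O(1)}$, where $\gamma>0$ is independent of $\rho$ and $D$.

Sections V-A to V-D contain the proof. Changing the signs of alternate variables lets us assume that $\rho>0$.

### A. From eigenvalues to a binary quadratic

In this subsection $\Sigma$ is any covariance. Let $\Omega$ be a set of at least $K$ *active* positions. Let $W\in\mathbb R^{N\times(D-1)}$ and $b\in\mathbb R^N$ have zero rows outside $\Omega$. For the indicator $z$ of a $K$-subset of $\Omega$, define
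$$\Psi(z)=z^T\Sigma z+\|W^Tz\|^2+b^Tz .$$
Since $\sum_iz_i=K$, every affine function of $z$ can be written as a linear one. For a large scalar $\Lambda$, set
$$V=\Big[\ \Lambda\mathbf 1_\Omega+\frac{b}{2K\Lambda}\ ,\ \ W\ \Big].$$

**Lemma 5.** If $S$ is a $K$-subset of $\Omega$ with indicator $z$, then
$$K\lambda_1(C_S)=K^2\Lambda^2+\Psi(z)+O(\Lambda^{-2}).$$
Every other set of size at most $K$ has $\lambda_1(C_S)\le(K-1)\Lambda^2+O(1)$.

For $a\in\mathbb R^{D-1}$, let $c=\nu^{-1}(1,a/(K\Lambda))$, with $\nu>0$ chosen so that $\|c\|=1$. The same statements hold with $C$ replaced by $\nu^2(\Sigma+Vcc^TV^T)$ and $\Psi(z)$ replaced by
$$\Psi(z)-\|W^Tz-a\|^2+\|a\|^2.\tag{6}$$
The implied constants, and the required size of $\Lambda$, are polynomial in $N$ and the magnitudes of the entries of $\Sigma,W,b,a$.

*Proof.* Write $C=\Lambda^2\mathbf 1_\Omega\mathbf 1_\Omega^T+H$. Then $\|H\|=O(1)$ and $z^THz=\Psi(z)+O(\Lambda^{-2})$. The bound for sets with fewer than $K$ active positions is immediate.

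For a unit vector $e$ and $\Gamma\ge4\|H\|$, a Schur complement gives
$$0\le\lambda_1(\Gamma ee^T+H_S)-\Gamma-e^TH_Se\le2\|H\|^2/\Gamma.$$
Taking $\Gamma=K\Lambda^2$ and $e=\mathbf 1/\sqrt K$ proves the first estimate.

For the second part, $\nu^2=1+O(\Lambda^{-2})$ and $\nu Vc=\Lambda\mathbf 1_\Omega+(b+2Wa)/(2K\Lambda)$. So the first part applies with $(0,\,b+2Wa)$ in place of $(W,b)$. $\square$

### B. Lattice paths in autoregressive noise

A *path* is a string of $M$ bits, and its height $h_i$ is the sum of its first $i$ bits. A function of the path is *additive* if it has the form $\sum_if_i(h_i)$. We call the $f_i$ its *tables*.

**Lemma 6.** Let $F=\|A\|^2+B$, where $A$ and $B$ are additive with values in $\mathbb R^{D-1}$ and $\mathbb R$, and all table entries have norm at most $2^M$. For $\Sigma=\Sigma_\rho$, one can choose $N=O(M^3)$, $K=M^2$, $\varepsilon\ge2^{-O(M)}$ and $\Omega,W,b$ so that:

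- every path is encoded by some $K$-subset of $\Omega$, and no subset encodes two paths;
- if $z$ encodes a path, then $W^Tz=\varepsilon A$ and $|\Psi(z)-K-\varepsilon^2F|\le\varepsilon^2/8$;
- if $z$ encodes no path, then $\Psi(z)\le K-\varepsilon^2$.

The implied constants depend on $\rho$.

*Proof.* Let $g$ be a large constant multiple of $4M$, and put $\varepsilon=\rho^{3g/4}$. For $1\le s\le i\le M$, activate position $ig+s$ and name it $(i,s)$. Also activate $K$ spare positions $(M+1+2k)g$, for $1\le k\le K$. A subset encodes a path if it contains $(i,s)$ exactly when $s\le h_i$. The spare positions complete its size to $K$.

Draw the arrows
$$(i,s)\to(i,s')\ \ (s'<s),\qquad(i,s)\to(i+1,s')\ \ (s'\le s),\qquad(i+1,s')\to(i,s)\ \ (s'>s).$$
A subset is closed under these arrows exactly when it selects an initial segment of each group $i$, with lengths satisfying $h_i\le h_{i+1}\le h_i+1$. That is, it is closed exactly when it encodes a path.

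Any two positions in the same or in consecutive groups are joined by exactly one arrow, and their distance is at most $g+M$. All other active pairs are at distance at least $2g-M$.

Extend $A$ and $B$ to affine functions of $z$, replacing $f_i(h_i)$ by $f_i(0)+\sum_s(f_i(s)-f_i(s-1))z_{(i,s)}$. Then $|F(z)|\le2^{O(M)}$ for all binary $z$. Choose $W$ and $b$ so that
$$W^Tz=\varepsilon A(z),\qquad b^Tz=\varepsilon^2B(z)-2\sum_{p\to p'}\rho^{|p-p'|}z_p.$$
This turns the correlations into the usual penalty for closure constraints [20]:
$$\Psi(z)=K+\varepsilon^2F(z)-2\sum_{p\to p'}\rho^{|p-p'|}z_p(1-z_{p'})+\zeta,\qquad0\le\zeta\le K^2\rho^{2g-M}.$$
In units of $\varepsilon^2$, the remainder $\zeta$ is at most $K^2\rho^{g/2-M}$, and a violated arrow costs at least $\rho^{M-g/2}$. When the constant $g/M$ is large enough, the former is at most $1/8$ and the latter exceeds $\max_z|F(z)|+2$. $\square$

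### C. Paths that store digits

Consider paths consisting of $2^k-1$ *runs* of $n$ bits each. Run $\ell$ has *type* $j(\ell)$, where $2^{j(\ell)-1}$ is the largest power of two dividing $\ell$. There are $2^{k-j}$ runs of type $j$, and we give them alternating signs $\sigma_\ell=+1,-1,\dots$

Mark the ones in each positive run and the zeros in each negative run. Let $x_\ell$ count the marked bits of run $\ell$, and put
$$r_\ell=\sum_{\ell'\le\ell}\sigma_{\ell'}x_{\ell'}.$$
This differs from $h_{\ell n}$ by a constant, so every function of a single $r_\ell$ is additive.

Type $j$ is *uniform* if all its runs have the same number $\xi_j$ of marked bits, and these come first in each run. A path is *regular*, with digits $\xi_1,\dots,\xi_k\in\{0,\dots,n\}$, if all types are uniform. The sequence $j(\ell)$ is the switching sequence of the reflected binary Gray code. Hence, for every $G\subseteq\{1,\dots,k\}$, there is an $\ell$ such that
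$$r_\ell=\sum_{j\in G}\xi_j\quad\text{on all regular paths.}\tag{7}$$

**Lemma 7.** Let $Q=4k^216^kn^2$. There are integer-valued additive functions $A_0,B_0$, with table entries of magnitude $Q^{O(k)}$, such that $A_0^2+B_0\le0$, with equality exactly on regular paths. On those paths, $A_0=\sum_j(2Q)^{k-j}\xi_j$.

*Proof.* Let $X_j=\sum_{j(\ell)=j}x_\ell$. Let $p_\ell$ be the sum of $2s-1$ over the places $s\in\{1,\dots,n\}$ of the marked bits in run $\ell$. Both are affine in the bits, hence additive. Also $p_\ell\ge x_\ell^2$, with equality exactly when the marked bits come first. By Cauchy–Schwarz,
$$U_j=2^{k-j}\sum_{j(\ell)=j}p_\ell-X_j^2$$
is a nonnegative integer that vanishes exactly when type $j$ is uniform.

For $j<j(\ell)$, the runs $\ell^\pm=\ell\pm2^{j-1}$ are consecutive runs of type $j$. Strictly between them lie run $\ell$ and an even number of runs of each type below $j$. Define the additive function
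$$\Pi_{j,\ell}=\sigma_{\ell^-}\sigma_\ell\big(r_{\ell^--1}^2-r_{\ell^-}^2+r_{\ell^+-1}^2-r_{\ell^+}^2\big).$$
If types $1,\dots,j$ are uniform, the contributions of the lower types between $\ell^-$ and $\ell^+$ cancel. The four values being squared are then $r$, $r+e$, $r+e+f$ and $r+f$, where $e=\sigma_{\ell^-}\xi_j$ and $f=\sigma_\ell x_\ell$. Thus $\Pi_{j,\ell}=2\xi_jx_\ell$. For $j<j'$, it follows that
$$U_{jj'}=2^{k-j}\sum_{j(\ell)=j'}\Pi_{j,\ell}-2X_jX_{j'}$$
vanishes whenever types $1,\dots,j$ are uniform. On every path $|r_\ell|\le2^kn$, so $|U_{jj'}|\le4\cdot16^kn^2=Q/k^2$.

Put $A_0=\sum_jQ^{k-j}X_j$ and define $B_0$ by
$$A_0^2+B_0=-\sum_jQ^{2k-2j}U_j-\sum_{j<j'}Q^{2k-j-j'}U_{jj'}.$$
All products of the $X_j$ cancel, so $B_0$ is additive. The right side is zero on regular paths. On any other path, let $j_0$ be the first nonuniform type. The first sum is at least $Q^{2k-2j_0}$. The second has fewer than $k^2$ nonzero terms, each with $j\ge j_0$ and hence of magnitude at most $Q^{2k-2j_0}/k^2$. The right side is therefore negative. $\square$

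### D. Proof of Proposition 3

Let $d=D-1$. Given a graph, add isolated vertices until it has $dm^2$ vertices, with $m$ least possible. Divide them into blocks of $m$ vertices, indexed by $(p,j)$ with $p\le d$ and $j\le m$. Number the assignments of three colors to a block by $0,\dots,3^m-1$.

*The path.* Apply Lemma 7 with $k=2m$ and $n=9^m$, so that its paths have length $M_0<36^m$. Concatenate $d^2$ copies, indexed by the pairs $(p,p')$, and follow each copy by $M_0$ free bits. The total length is $M=2d^2M_0$.

For each $e$, we charge a *reset penalty* unless the height after the $e$-th padded copy is $eM_0$. The free bits can always be chosen to avoid these penalties. When none is charged, each copy starts at a known height. Shifting its tables, and setting undefined entries to zero, then makes its functions $A_0,B_0$ additive functions of the whole path. Call them $A_{pp'}$ and $B_{pp'}$.

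*Local checks.* In copy $(p,p')$, we check the following for all $j,j'\le m$:

- $\xi_j$ is the number of a coloring of block $(p,j)$;
- $\xi_{m+j'}$ is $3^m$ times the number of a coloring of block $(p',j')$;
- these two colorings are equal if the blocks coincide, and leave no monochromatic edge within or between the blocks.

Given the first two checks, the third depends only on $\xi_j+\xi_{m+j'}$. By (7), each check can be implemented by reading a single $r_\ell$. The number $f$ of failed checks is therefore additive.

*Agreement between copies.* Put $Z=(2Q)^m$ and $\mathbf A=(A_{pp'})\in\mathbb Z^{d^2}$. Consider the $d$-dimensional subspace
$$\mathcal U=\{(Z\tau_p+3^m\tau_{p'})_{p,p'}:\ \tau\in\mathbb R^d\}.$$
Suppose that no reset penalty is charged, all copies are regular, and all checks pass. Then $A_{pp}=(Z+3^m)Y_p$, where the base-$2Q$ digits of $Y_p$ are the block colorings in copy $(p,p)$. Hence $\mathbf A\in\mathcal U$ exactly when $A_{pp'}=ZY_p+3^mY_{p'}$ for all $p,p'$. By uniqueness of base-$2Q$ expansions, this says that all copies describe the same proper coloring of the graph.

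An integer vector outside $\mathcal U$ violates one of the integer equations $(Z+3^m)A_{pp'}=ZA_{pp}+3^mA_{p'p'}$. Its distance from $\mathcal U$ is therefore at least $1/(4Z)$.

Let $A\in\mathbb R^d$ be $4Z$ times the projection of $\mathbf A$ onto $\mathcal U$, written in an orthonormal basis. Let $B$ be $16Z^2\sum B_{pp'}-f$, minus the reset penalties. When no penalty is charged,
$$F=\|A\|^2+B=16Z^2\Big(\sum_{p,p'}(A_{pp'}^2+B_{pp'})-\operatorname{dist}(\mathbf A,\mathcal U)^2\Big)-f.$$
Penalties of size $2^{O(m^2)}$ force $F\le-1$ whenever one is charged. Thus $F=0$ on the paths that describe a proper coloring, $F\le-1$ on all others, and every proper coloring is described by some path. Distinct colorings have values of $A$ at distance at least $1$.

All table entries are $2^{O(m^2)}$, so Lemma 6 applies for large $m$. It gives $N=O(36^{3m})$, and hence $N\le2^{16m}$ for large $m$. We form $V$ by Lemma 5, with $\Lambda$ so large that only $K$-subsets of $\Omega$ can be optimal and the error term is below $\varepsilon^2/16$. Rounding $V$ to rationals adds at most another $\varepsilon^2/16$. Both steps need only $N^{O(1)}$ bits, and the whole construction takes time $2^{O(m)}$.

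*Number of candidates.* Take a graph with no edges. For any one of its $3^{dm^2}$ colorings, use $a=\varepsilon A$ in (6). The quantity $\Psi(z)-\|W^Tz-a\|^2$ is at least $K-\varepsilon^2/8$ on subsets that encode this coloring, and at most $K-7\varepsilon^2/8$ on all others. Every optimal index-set for the corresponding $c$ therefore encodes this coloring. A candidate family must have at least $3^{dm^2}\ge N^{d(\log N)/256}$ members.

*Running time.* For an arbitrary graph, the same gap in $\Psi$ shows that an optimal index-set of $C$ encodes a proper coloring whenever one exists. An algorithm as in part 2 would decide 3-colorability in time $2^{256\gamma dm^2+O(m)}$. The original graph has $dm^2-O(m)$ vertices, so $\gamma=\eta/512$ contradicts ETH. $\square$

### E. Second-order noise

**Proposition 4.** If $\Sigma^{-1}$ is allowed to be pentadiagonal, then (1) is NP-hard, even for $D=1$ and $\kappa=N^{O(1)}$.

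*Proof.* It is NP-hard to decide whether some $K$ of the positive integers $a_1,\dots,a_n$ sum to $t$. Rescale $a$ and $t$ by a rational factor so that $\|a\|\le1$. In the variables $y_1,x_1,\dots,y_n,x_n$, with $x_0=0$, let $T$ be the pentadiagonal matrix of the form
$$\sum_iy_i^2+\sum_i(x_i-x_{i-1}-a_iy_i)^2+x_n^2.$$
Its trace is $O(n)$, and all coordinates are $O(n)$ wherever the form is at most $1$. Hence $\kappa$ is polynomially bounded.

Minimizing over $x$ leaves $\|y\|^2+(a^Ty)^2/(n+1)$. The block of $\Sigma=T^{-1}$ on the $y$ positions is therefore $I-\omega aa^T$, where $\omega=1/(n+1+\|a\|^2)$. Make these positions active and take $b=2\omega ta$ on them. Then
$$\Psi(z)=K+\omega t^2-\omega(a^Tz-t)^2.$$
By Lemma 5, with $\Lambda$ of polynomial bit length, an optimal index-set has sum $t$ whenever some $K$-subset does. $\square$

## VI. Conclusions

Replacing white noise by autoregressive noise of any fixed nonzero rational correlation preserves polynomial solvability in rank one. For each fixed rank $D\ge2$, it raises the worst-case number of candidate index-sets from $O(N^D)$ to $N^{\Theta(D\log N)}$. Under ETH, the same exponent governs the running time.

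The lower bounds concern exact solutions and use entries with polynomially many bits, so they do not rule out fast approximation. We also leave open whether Proposition 1 holds without the dependence on $\kappa$.
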